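# A Simple Subexponential Algorithm for Learning DNF from Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that DNF formulas with $n\ge2$ variables and at most $s\ge2$ terms are exactly learnable from equivalence queries in time $2^{O(\sqrt{n\log n\log s})}$. This implies Bshouty's bound $2^{O(\sqrt{n\log s}\,\log^{3/2}n)}$. The algorithm is deterministic, its hypotheses are DNF formulas, and its analysis needs no structure theorem for DNF.

## 1 Introduction

How fast DNF formulas can be learned has been a central question of learning theory since Valiant [Val84]. Bshouty [Bs96] gave the first subexponential algorithm. It learns a DNF of size $s$ from equivalence queries in time $2^{O(\sqrt{n\log s}\,\log^{3/2}n)}$. His proof, like the later ones reviewed in Section 2.3, first shows that every small DNF has some special structure and then designs or invokes a learner for that structure.

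This paper proves Bshouty's theorem directly, with an exponent smaller by a factor of $\log n$ and with DNF hypotheses. The proof uses no decision trees, decision lists or polynomials, and it never restricts the target on a frequent literal. It looks at one term of the target at a time.

Our algorithm starts from Valiant's method for learning a single term, which keeps the literals common to all the positive examples. For a DNF we do not know which examples satisfy the same term, and there are too many groups of examples to try them all. So we try only small groups, and for each group we also try every way of deleting up to $k$ more literals. A new positive counterexample must then remove more than $k$ literals from the conjunction of its true group. There are only $2n$ literals, so the true groups are small after all.

Section 2 fixes the model and notation and reviews earlier work. Section 3 contains the algorithm and the whole proof.

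## 2 Preliminaries

### 2.1 The Learning Model

A teacher holds a target function $f:\{0,1\}^n\to\{0,1\}$, and the learner knows $n$. In an *equivalence query* the learner submits a hypothesis $h$. The teacher answers YES if $h\equiv f$, and otherwise returns an arbitrary *counterexample* $a$ with $h(a)\ne f(a)$. The counterexample is *positive* if $f(a)=1$ and *negative* if $f(a)=0$. The learner can tell which, since it knows $h(a)$.

The learner *exactly learns* $f$ in time $t$ if it receives YES within $t$ steps, whatever counterexamples it is given. The time includes writing down the hypotheses. Ours are explicit DNF formulas, so they can be evaluated in time polynomial in their length.

### 2.2 Classes of Boolean Functions

There are $2n$ *literals*, $x_1,\neg x_1,\ldots,x_n,\neg x_n$. A *term* is a conjunction of a set of literals. It may contain a variable and its negation, in which case it is identically 0. A *DNF* is a disjunction of terms, and its *size* is the number of terms. The empty term is 1 and the empty DNF is 0. A *CNF* of size $s$ is the negation of a DNF of size $s$. Every boolean function has a DNF of size at most $2^n$. Logarithms are to base 2.

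For $A\subseteq\{0,1\}^n$, let

$$T_A=\text{the conjunction of all literals that are true on every } a\in A .$$

In particular, $T_\emptyset$ contains all $2n$ literals.

We use the standard fact that, for integers $1\le r\le M$, a set with at most $M$ elements has at most $(eM/r)^r$ subsets of size at most $r$. Indeed, $(r/M)^r\sum_{i\le r}\binom Mi\le(1+r/M)^M\le e^r$.

### 2.3 Previous Results

Bshouty [Bs96] splits the target on frequent variables and bounds the resulting decision tree by a recurrence. He converts the tree to a decision list with short terms, following Blum [Bl92], and then runs the decision list algorithm of [HSW90]. We do not need his structural lemma on decision lists, and we do not reprove it.

Tarui and Tsukiji [TT99] obtained a similar bound for polynomial size DNF through approximate inclusion-exclusion and boosting. Klivans and Servedio [KS04] combined Bshouty's decomposition with Chebyshev polynomials and a halfspace learner to reach time $2^{O(n^{1/3}\log n\log s)}$. For polynomial size DNF this is faster than our algorithm, but its hypotheses are not DNF formulas.

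The closest work is that of Hellerstein, Kletenik, Sellie and Servedio [HKSS12]. They learn DNF from equivalence queries with DNF hypotheses in time

$$2^{O(\sqrt{n\log s}\,\log n)}.$$

They first prove a "seed lemma" by greedily setting frequent literals. Their learner then maintains a hierarchy of candidate seeds, in the manner of [HSW90]. Its terms, like ours, are built from literals common to positive counterexamples, but it groups the counterexamples by the seeds they satisfy. Enumerating small groups directly lets us drop both the seed lemma and the hierarchy, and it saves a factor of $\sqrt{\log n}$ in the exponent. They also show that learning polynomial size DNF from equivalence queries with DNF hypotheses takes time $2^{\Omega(\sqrt{n\log n})}$. For that class our exponent is within a factor of $O(\sqrt{\log n})$ of this lower bound.

The two basic operations of our algorithm are due to Valiant [Val84]: keeping the literals common to positive examples, and discarding terms that a negative example satisfies. De, Diakonikolas and Servedio [DDS15] used the common literals of a few positive examples as candidate terms, in a setting where the examples are uniformly random satisfying assignments. What we add is the combination of small groups with $k$ further deletions, which works against adversarial counterexamples.

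Finally, Angluin [A88] showed that exact learning from equivalence queries in time $t$, with efficiently evaluable hypotheses, gives PAC learning under any distribution with error $\epsilon$ and confidence $1-\delta$, in time polynomial in $n$, $t$, $1/\epsilon$ and $\log(1/\delta)$. We use this only for the remark on PAC learning after Theorem 1.

## 3 Candidate Terms for DNF

Fix an integer $k$ with $1\le k\le n$, and let $m=\lfloor 2n/k\rfloor$.

**Algorithm $L_k$.** Store every counterexample received. Call a term a *candidate* if it is obtained by deleting at most $k$ literals from $T_A$, where $A$ is a set of at most $m$ stored positive counterexamples (possibly empty). Until the answer is YES, ask the equivalence query

$$h=\text{the disjunction of all candidates that no stored negative counterexample satisfies.}$$

The analysis rests on the following lemma.

**Lemma 1:** In any run of $L_k$ on a target DNF $f$, each term of $f$ is satisfied by at most $m$ positive counterexamples.

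Counting the candidates then gives the theorem.

**Theorem 1:** For $n,s\ge2$, a deterministic algorithm exactly learns every DNF of size at most $s$ over $n$ variables from equivalence queries in time

$$2^{O\left(\sqrt{n\log n\log s}\right)}.$$

Its hypotheses are DNF formulas, and it does not need to know $s$.

The same bound holds for CNF, by learning $\neg f$ and negating each hypothesis. By [A88], both classes are PAC-learnable under any distribution within this bound times a polynomial in $1/\epsilon$ and $\log(1/\delta)$.

**Proof of Lemma 1:** Suppose that positive counterexamples $a_1,\ldots,a_{m+1}$, listed in order of arrival, all satisfy a term $T$ of $f$. For $0\le j\le m+1$, write $T_j=T_{\{a_1,\ldots,a_j\}}$. Each $T_j$ contains all the literals of $T$. Hence it implies $f$, and no negative counterexample satisfies it.

For $j\ge1$, the term $T_j$ is obtained from $T_{j-1}$ by deleting the literals that are false on $a_j$. Suppose at most $k$ literals are deleted. Since $j-1\le m$, the term $T_j$ was then already a candidate in the round that produced $a_j$, and so it was a term of that round's hypothesis $h$. But $T_j(a_j)=1$ and $h(a_j)=0$, which is impossible.

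So each of the $m+1$ steps deletes more than $k$ literals. This is a contradiction, because $T_0$ has $2n$ literals and $(m+1)k>2n$. $\Box$

**Proof of Theorem 1:** We may assume $s\le2^n$. Every positive counterexample satisfies some term of $f$, so by Lemma 1 there are at most $sm$ of them. A candidate is specified by at most $m$ of these counterexamples and at most $k$ literals. The number of such specifications over the entire run is therefore at most

$$N=(es)^m\,(2en/k)^k .$$

Every negative counterexample satisfies a candidate in the current hypothesis and excludes it from all later hypotheses. So there are at most $N$ negative counterexamples, and $L_k$ receives YES after at most $sm+N+1\le 2N+1$ queries. Each hypothesis is built by listing at most $N$ candidates and testing them on at most $N$ negative counterexamples. The total time is thus $(nN)^{O(1)}$.

Take $k=\lceil\sqrt{n\log s/\log n}\,\rceil$. The square root lies between $1$ and $n$, so $1\le k\le n$ and

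$$\log N\le\frac{2n}{k}\log(es)+k\log(2en)=O\left(\sqrt{n\log n\log s}\right).$$

If $s$ is unknown, interleave the steps of independent copies of $L_1,\ldots,L_n$ and stop at the first YES. This keeps the time within $(nN)^{O(1)}$. $\Box$
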